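\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand\ci{\mathrel{\perp\!\!\!\perp}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\GG{\mathbb{G}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Path-Free Proof of the Soundness of Test-Wise Deletion\\
by Forced Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-wise deletion lets a causal discovery algorithm use every sample that
is complete on the variables of the current conditional independence (CI)
test. Strobl, Visweswaran and Spirtes proved that their version of this
procedure gives FCI and RFCI the same oracle output as list-wise deletion,
even with values missing not at random. Their proof compares the active
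paths given two conditioning sets. In this report, we prove the same
theorem under the same hypotheses without examining a path. We observe that
test-wise deletion \emph{is} list-wise deletion in a second distribution on
the same graph, where the missingness indicators unrelated to the test are
forced to equal one. Faithfulness carries each list-wise independence over
to that distribution, and the theorem follows.
\end{abstract}

\section{The Problem}

Investigators who want to learn causal structure often have only incomplete
data. List-wise deletion discards every incomplete sample, which can waste
much of a dataset. Test-wise deletion discards a sample only from those CI
tests that need one of its missing values. Different tests then see
different subpopulations, however, so their answers need not fit together.
Strobl, Visweswaran and Spirtes \cite[Theorem 1]{SVS} resolved this
difficulty. They showed that FCI and RFCI reproduce their list-wise output
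if each test-wise dependence is accepted at once and only the independencies
are rechecked list-wise. We seek the simplest explanation of this theorem.

The theorem rests on one implication: a list-wise independence is also a
test-wise independence. We know of three approaches to implications of this
kind. The first is the original one \cite[Lemma 1]{SVS}. It takes a path
that is active given the test-wise conditioning set, uses the fact that each
non-collider on it is an ancestor of an endpoint or of that set, and
concludes case by case that no further indicator can block the path. The
second is to quote a general result on removing non-ancestors from a
separating set; see \cite{Tian}, \cite[Lemma 3]{Cohen} and
\cite[Proposition 12]{Sadeghi}. This moves the path analysis into the quoted
result. The third treats the indicators as childless vertices, as Tu et al.\
\cite[Proposition 1]{Tu} do when they compare test-wise deleted data with
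complete data. That argument is brief, but the theorem allows indicators to
have children. All three approaches compare d-separation given two different
conditioning sets.

In this report, we change the distribution instead. We force the surplus
indicators to equal one, after which conditioning on them does nothing. The
ingredients are classical. Modeling an intervention by replacing factors,
and the resulting invariance of non-descendants, can be found in
\cite{SGS,Pearl}. Pearl \cite[Section 2.4]{Pearl} describes faithfulness as
the stability of independencies under changes of parameters. Interventions
on missingness indicators are a standard tool for identification
\cite{Shpitser,Nabi}, and \cite{SVS} itself uses one informally to motivate
its assumption. Our contribution is to notice that these ideas make the
graph lemma unnecessary.

We proceed as follows. Section \ref{sec_prelim} gives the background, and
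Sections \ref{sec_missing} and \ref{sec_ass} recall the model and the
assumption of \cite{SVS}. We then construct the second distribution in
Section \ref{sec_force} and prove the theorem in Section \ref{sec_alg}.
Section \ref{sec_conc} concludes. The Appendix, which the proof does not
need, applies the same idea without faithfulness.

\section{Preliminaries} \label{sec_prelim}

Let $\GG$ be a directed acyclic graph over a finite set of variables
$\bm{X}$. We write $\bm{Pa}(X)$ for the parents of $X$ and $\bm{An}(\bm{Y})$
for the ancestors of a set $\bm{Y}$, which include $\bm{Y}$ itself.

\subsection{Graphs and Distributions}

A distribution \emph{factorizes according to} $\GG$ if it has a density
\begin{equation} \label{fac}
\prod_{X \in \bm{X}} f_X\bigl(X \mid \bm{Pa}(X)\bigr),
\end{equation}
where each factor is a probability density in its first argument. Densities
refer to a product of $\sigma$-finite measures, with counting measure for
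binary variables. A factor may have zeros and may ignore some of its parents.

We write $\ci_{\PP}$ for conditional independence under $\PP$ and $\ci_d$
for d-separation in $\GG$. We will not need the definition of d-separation,
only the following two statements about disjoint sets
$\bm{A},\bm{B},\bm{C} \subseteq \bm{X}$. The original proof uses both as well.
\begin{itemize}
\item The \emph{global directed Markov property} \cite{Lauritzen} is the
theorem that $\bm{A} \ci_d \bm{B} \mid \bm{C}$ implies
$\bm{A} \ci_{\QQ} \bm{B} \mid \bm{C}$ for every $\QQ$ that factorizes
according to $\GG$.
\item \emph{D-separation faithfulness} of $\PP$ is the hypothesis that
$\bm{A} \ci_{\PP} \bm{B} \mid \bm{C}$ implies
$\bm{A} \ci_d \bm{B} \mid \bm{C}$.
\end{itemize}
From now on $\PP$ denotes the true distribution, with a fixed factorization
\eqref{fac}.

\subsection{The FCI and RFCI Algorithms}

Partition $\bm{X}$ into observable variables $\bm{O}$, latent variables
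$\bm{L}$ and selection variables $\bm{S}$. A \emph{query} consists of two
distinct observables $O_i,O_j$ and a set
$\bm{W} \subseteq \bm{O} \setminus \{O_i,O_j\}$. A \emph{CI oracle} answers
each query with 1 (independent) or 0 (dependent). FCI \cite{SGS,Zhang} and
RFCI \cite{Colombo} access the distribution only through such answers, so
two oracles that agree on every query lead to the same output graph. We need
nothing else about either algorithm.

\section{Missingness as Selection} \label{sec_missing}

We follow the model of \cite{SVS}. The variables in $\bm{S}$ are binary, and
a sample enters the dataset when all of them equal one, written $\bm{S}=1$.
Each $O \in \bm{O}$ has a set of binary variables
$\bm{S}_O \supseteq \bm{S}$, and the value of $O$ is recorded exactly when
$\bm{S}_O=1$. The members of $\bm{S}_O \setminus \bm{S} \subseteq \bm{L}$
are its \emph{missingness indicators}. For $\bm{V} \subseteq \bm{O}$, put
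\[
\bm{S}_{\bm{V}} = \bigcup_{O \in \bm{V}} \bm{S}_O,
\qquad
\bm{S}_l = \bigcup_{O \in \bm{O}} \bm{S}_O .
\]
Given a query, let $\bm{V} = \{O_i,O_j\} \cup \bm{W}$. The \emph{test-wise
oracle} and the \emph{list-wise oracle} report, respectively, whether
\[
O_i \ci_{\PP} O_j \mid (\bm{W},\bm{S}_{\bm{V}})
\qquad \text{and whether} \qquad
O_i \ci_{\PP} O_j \mid (\bm{W},\bm{S}_l).
\]

One can read these statements as conditioning on the variables
$\bm{S}_{\bm{V}}$ and $\bm{S}_l$, or on the events $\bm{S}_{\bm{V}}=1$ and
$\bm{S}_l=1$. Our proof is valid in both readings, with faithfulness
understood in the same sense as the oracles, as in \cite{SVS}. The second
reading presupposes $\PP(\bm{S}_l=1)>0$. The Markov property applies to it
too, because independence given discrete variables implies independence
given any of their values of positive probability.

\section{The Assumption on the Missingness Mechanisms} \label{sec_ass}

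Let $M_1,\dots,M_q$ be the distinct sets of the form
$\bm{S}_O \setminus \bm{S}$. These are the \emph{missingness mechanisms}.
We adopt Assumption 1 of \cite{SVS} unchanged:

\begin{assumption} \label{assump}
For every $k$, no member of $M_k$ is an ancestor of a variable in
$\bm{O} \cup \bm{S} \cup \bigcup_{m \neq k} M_m$.
\end{assumption}

An indicator may thus have arbitrary parents. It may also cause other
indicators of its own mechanism, as well as further latent variables.

\section{Forced Measurement} \label{sec_force}

Suppose that a study records income, blood pressure and a brain scan, and
that we want to test income against blood pressure. Test-wise deletion keeps
the patients whose scan failed. List-wise deletion would keep them too, had
the study used a scanner that never fails. We now build that second study in
general.

Fix a query, and let $\bm{T} = \bm{S}_l \setminus \bm{S}_{\bm{V}}$. Define
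the \emph{forced distribution} $\QQ$ by replacing the factor of each
$T \in \bm{T}$ in \eqref{fac} with the point mass $\mathbf{1}\{T=1\}$. By
construction, $\QQ$ factorizes according to $\GG$, and $\bm{T}=1$ almost
surely under $\QQ$. The test-wise oracle cannot see the change:

\begin{lemma} \label{lem}
Under Assumption \ref{assump}, $(\bm{V},\bm{S}_{\bm{V}})$ has the same
distribution under $\PP$ and $\QQ$.
\end{lemma}
\begin{proof}
The set $\bm{S}_{\bm{V}}$ is the union of $\bm{S}$ and some of the
mechanisms, and each member of $\bm{T}$ belongs to one of the other
mechanisms. Assumption \ref{assump} therefore makes $\bm{T}$ disjoint from
$\bm{A} = \bm{An}(\bm{V} \cup \bm{S}_{\bm{V}})$. Now draw the variables from
their factors, parents before children. We can draw all of $\bm{A}$ first,
since it contains the parents of its members. Up to that point, $\PP$ and
$\QQ$ use the same factors.
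\end{proof}

In particular,
$\QQ(\bm{S}_l=1) = \PP(\bm{S}_{\bm{V}}=1) \geq \PP(\bm{S}_l=1)$, so we may
condition on $\bm{S}_l=1$ under $\QQ$ whenever we may under $\PP$.

\section{Algorithms with Test-Wise Deletion} \label{sec_alg}

The procedure of \cite{SVS} supplies FCI or RFCI with the following oracle.

\begin{quote}
\textbf{Algorithm 1} (CI oracle wrapper). Given a query $(O_i,O_j,\bm{W})$:
\begin{enumerate}
\item If the test-wise oracle answers 0, return 0.
\item Otherwise, return the answer of the list-wise oracle.
\end{enumerate}
\end{quote}

We can now prove the main result.

\begin{theorem}[Strobl, Visweswaran and Spirtes] \label{thm}
Let Assumption \ref{assump} and d-separation faithfulness hold. Then FCI
returns the same graph with Algorithm 1 as with the list-wise oracle, and so
does RFCI.
\end{theorem}
\begin{proof}
Algorithm 1 can differ from the list-wise oracle only on a query whose
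list-wise answer is 1 and whose test-wise answer is 0. No such query exists,
because
\begin{align*}
O_i \ci_{\PP} O_j \mid (\bm{W},\bm{S}_l)
&\;\Longrightarrow\; O_i \ci_d O_j \mid (\bm{W},\bm{S}_l)
  && \text{(faithfulness)}\\
&\;\Longrightarrow\; O_i \ci_{\QQ} O_j \mid (\bm{W},\bm{S}_l)
  && \text{(Markov property)}\\
&\;\Longrightarrow\; O_i \ci_{\QQ} O_j \mid (\bm{W},\bm{S}_{\bm{V}})
  && \text{($\bm{T}=1$ a.s.\ under $\QQ$)}\\
&\;\Longrightarrow\; O_i \ci_{\PP} O_j \mid (\bm{W},\bm{S}_{\bm{V}})
  && \text{(Lemma \ref{lem})}.
\end{align*}
The two oracles therefore agree on every query and lead to the same graph.
\end{proof}

\section{Conclusion} \label{sec_conc}

We proved the main theorem of \cite{SVS} by viewing test-wise deletion as
list-wise deletion under forced measurement. The original proof needs
faithfulness, the Markov property and a lemma on active paths, which in turn
needs a fact about the ancestry of non-colliders. The present proof keeps
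the first two and replaces the rest by the observation that a variable is
unaffected by factors used after it has been drawn.

The comparison of the two conditioning sets has not moved into the Markov
property. We invoke that property once, with the same set
$\bm{W} \cup \bm{S}_l$ on both sides. The conditioning set changes only in
the third implication, where we delete constants. Indeed, d-separation
enters only because the hypothesis is phrased with it. If one defines
faithfulness by requiring each independence of $\PP$ to hold in every
distribution that factorizes according to $\GG$, then the first two
implications merge into the hypothesis and the proof cites nothing.

\begin{thebibliography}{99}

\bibitem{Boeken} Boeken, P., Forr\'e, P., Mooij, J.M.: Are Bayesian networks
typically faithful? arXiv:2410.16004 (2024)

\bibitem{Cohen} Cohen, V., Parmentier, A.: Two generalizations of Markov
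blankets. arXiv:1903.03538 (2019)

\bibitem{Colombo} Colombo, D., Maathuis, M.H., Kalisch, M., Richardson,
T.S.: Learning high-dimensional directed acyclic graphs with latent and
selection variables. Annals of Statistics 40, 294--321 (2012)

\bibitem{Lauritzen} Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer,
H.-G.: Independence properties of directed Markov fields. Networks 20,
491--505 (1990)

\bibitem{Meek} Meek, C.: Strong completeness and faithfulness in Bayesian
networks. In: Proceedings of UAI (1995). arXiv:1302.4973

\bibitem{Nabi} Nabi, R., Bhattacharya, R., Shpitser, I., Robins, J.M.:
Causal and counterfactual views of missing data models. arXiv:2210.05558
(2022)

\bibitem{Pearl} Pearl, J.: Causality: Models, Reasoning, and Inference, 2nd
edn. Cambridge University Press (2009)

\bibitem{Sadeghi} Sadeghi, K.: Faithfulness of probability distributions and
graphs. Journal of Machine Learning Research 18 (2017). arXiv:1701.08366

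\bibitem{Shpitser} Shpitser, I., Mohan, K., Pearl, J.: Missing data as a
causal and probabilistic problem. In: Proceedings of UAI (2015)

\bibitem{SGS} Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction,
and Search, 2nd edn. MIT Press (2000)

\bibitem{SVS} Strobl, E.V., Visweswaran, S., Spirtes, P.L.: Fast causal
inference with non-random missingness by test-wise deletion.
arXiv:1705.09031 (2017)

\bibitem{Tian} Tian, J., Paz, A., Pearl, J.: Finding minimal d-separators.
Technical Report R-254, UCLA (1998)

\bibitem{Tu} Tu, R., et al.: Causal discovery in the presence of missing
data. arXiv:1807.04010. Conference version in: Proceedings of AISTATS,
PMLR 89, 1762--1770 (2019)

\bibitem{Zhang} Zhang, J.: On the completeness of orientation rules for
causal discovery in the presence of latent confounders and selection bias.
Artificial Intelligence 172, 1873--1896 (2008)

\end{thebibliography}

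\section{Appendix}

\subsection{Test-Wise Deletion without Faithfulness}

The proof of Theorem \ref{thm} uses faithfulness only to ensure that a
list-wise independence survives forced measurement. It therefore also
reaches independencies that are not d-separations, such as those created by
cancellation among the observables.

Let $\bm{R} = \bm{S}_l \setminus \bm{S}$, and let the oracles condition on
events. For $\theta \in [0,1]^{\bm{R}}$, define $\PP^\theta$ by replacing
the factor of each $R \in \bm{R}$ with
\[
(1-\theta_R)\, f_R\bigl(R \mid \bm{Pa}(R)\bigr)
  + \theta_R\, \mathbf{1}\{R=1\}.
\]
Thus $R$ is forced with probability $\theta_R$. No factor decreases on the
event $\bm{S}_l=1$, so this event keeps positive probability. Under
Assumption \ref{assump}, the distribution of $(\bm{O},\bm{S})$ does not
depend on $\theta$, and any unfaithful independence in it remains.

The next proof uses the polynomial method of Meek \cite{Meek}, with factors
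mixed as in \cite{Boeken}. A related argument for Gaussian and discrete
models is outlined in \cite[Section 7.4]{Sadeghi}. Here we vary only the
factors of the indicators.

\begin{proposition}
Let Assumption \ref{assump} hold. Then the conclusion of Theorem \ref{thm}
holds under $\PP^\theta$ for Lebesgue almost every $\theta$, whether or not
$\PP^\theta$ is faithful.
\end{proposition}
\begin{proof}
Fix a query. Let $g_\theta(a,b,w)$ be the density of
$(O_i,O_j,\bm{W},\bm{S}_l)$ under $\PP^\theta$ at $(a,b,w,1)$, and denote
its marginals by omitting arguments. The list-wise answer is 1 if and only if
\[
g_\theta(a,b,w)\,g_\theta(w) - g_\theta(a,w)\,g_\theta(b,w) = 0
\quad \text{for almost all } (a,b,w).
\]
Expanding the mixed factors shows that $g_\theta$ is a polynomial in
$\theta$ with integrable coefficients. The left side is thus a polynomial in
$\theta$ whose finitely many coefficients are functions of $(a,b,w)$.
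Identify functions that agree almost everywhere, and choose a basis for the
span of these coefficients. The condition becomes a finite system of real
polynomial equations in $\theta$, so it holds either on the whole cube or
only on a null set. Discard these null sets for the finitely many queries.

Take any remaining $\theta$ and any query with list-wise answer 1 under
$\PP^\theta$. The answer is then 1 on the whole cube. In particular, it is 1
at the point $\theta'$ obtained from $\theta$ by setting the coordinates in
$\bm{T}$ to one. But $\PP^{\theta'}$ is the forced distribution of
$\PP^\theta$. The last two implications in the proof of Theorem \ref{thm}
now show that the test-wise answer under $\PP^\theta$ is 1. Algorithm 1
therefore agrees with the list-wise oracle on every query.
\end{proof}

The proposition asserts only that the two outputs coincide. Without
faithfulness, their common graph need not describe $\GG$ correctly.

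\end{document}
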